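# Centripetal Acceleration Is Optimal When the Game Drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centripetal acceleration replaces the Jacobian term of consensus optimization by a difference of successive gradients. On a fixed bilinear game with condition number $\kappa$ it takes $O(\kappa^2\log(1/\varepsilon))$ iterations, whereas accelerated methods take $O(\kappa\log(1/\varepsilon))$. We show that this gap closes when the payoff matrix drifts. Suppose that the equilibrium stays fixed, the singular values stay in $[\mu,\kappa\mu]$, and the matrix changes by at most $\nu\mu$ per round. For $\nu\le1$, the optimal number of rounds over all randomized gradient methods is
$$\Theta\big((\kappa+\kappa^{3/2}\nu^{1/2}+\kappa^2\nu^2)\log(1/\varepsilon)\big).$$
With one gradient per round, a dimension-free guarantee exists if and only if $\nu<\sqrt2$. Simultaneous centripetal acceleration converges on this whole range and has the optimal order for every fixed $\nu\in(0,\sqrt2)$. Its best-known special case, optimistic mirror descent, can fail for every step size once $\nu\ge1$.

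## 1 Introduction

A generative adversarial network (GAN) [9] is trained by solving a game between a generator and a discriminator. The gradient field of such a game often rotates around the equilibrium, so plain gradient steps circle it. Consensus optimization [12] and symplectic gradient adjustment (SGA) [3] correct the rotation with a Jacobian-vector product. Peng, Dai, Zhang and Cheng [16] proposed a cheaper correction, the difference of two successive gradients, which plays the role of a centripetal acceleration. They proved linear convergence of a simultaneous scheme (Grad-SCA) and an alternating scheme (Grad-ACA) on bilinear games. They also argued that the coefficient $\beta$ of the correction should be much larger than the step size $\alpha$. The choice $\beta=\alpha$ is optimistic mirror descent (OMD) [5, 17].

We ask how far these results can be improved, and two observations guide the question. First, the iteration counts in [16] are quadratic in the condition number $\kappa$, while a count linear in $\kappa$ is possible on a fixed game [2]. Second, a difference of successive gradients imitates a Jacobian only if the two gradients come from nearly the same game. In online training, which [16] leaves for further study, the game changes between iterations. We therefore let the payoff matrix move in each round by $\nu$ times the lower bound on its singular values.

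Our contributions are the following.

1. We determine the optimal number of rounds as a function of $\kappa$ and $\nu$. The lower bounds hold for all randomized methods, including those that use a Jacobian-vector product in each round. Up to absolute constants and the factor $\log(1/\varepsilon)$, the answer has three regimes:

   | Drift | $0\le\nu\le\kappa^{-1}$ | $\kappa^{-1}\le\nu\le\kappa^{-1/3}$ | $\kappa^{-1/3}\le\nu\le1$ |
   |---|---|---|---|
   | Rounds | $\kappa$ | $\kappa^{3/2}\nu^{1/2}$ | $\kappa^2\nu^2$ |

2. We find the exact limit of methods that use one gradient per round. For each fixed $\nu<\sqrt2$, they lose only a constant factor against methods that use the Jacobian. For $\nu\ge\sqrt2$, none of them can guarantee any dimension-free progress, although consensus optimization still converges.

3. We prove that Grad-SCA has the optimal order for every fixed $\nu\in(0,\sqrt2)$. For a given ratio $\beta/\alpha\ge1$, it tolerates exactly the drifts $\nu<\sqrt{2-\alpha/\beta}$. Hence it must take $\beta\gg\alpha$ to approach the limit of all one-gradient methods.

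**Outline.** Section 2 describes the model and the closest earlier work. Section 3 states the convergence results and the lower bounds. Section 4 gives two examples, and Section 5 concludes. The proofs are in the appendix.

## 2 Centripetal Acceleration in Drifting Games

In round $t=0,1,\dots$, one player minimizes over $\theta\in\mathbb R^d$ and the other maximizes over $\phi\in\mathbb R^d$ the payoff
$$V_t(\theta,\phi)=(\theta-\theta^*)^TA_t(\phi-\phi^*).$$
With $w=(\theta,\phi)$, the gradient field is
$$\xi_t(w)=J_t(w-w^*),\qquad J_t=\begin{bmatrix}0&A_t\\-A_t^T&0\end{bmatrix}.$$
We call this a *$(\kappa,\nu)$-game* if all singular values of all $A_t$ lie in $[\mu,L]$, where $L=\kappa\mu$, and
$$\|A_{t+1}-A_t\|\le\nu\mu\quad\text{for all }t. \tag{2.1}$$
Norms are Euclidean or spectral. The sequence of matrices is fixed in advance. We will repeatedly use
$$\langle J_tx,x\rangle=0,\qquad \|(J_{t+1}-J_t)x\|\le\nu\min\{\|J_tx\|,\|J_{t+1}x\|\}. \tag{2.2}$$

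Write $g_t=\xi_t(w_t)$ and $g_{-1}=0$. Grad-SCA is the iteration
$$w_{t+1}=w_t-\alpha g_t-\beta(g_t-g_{t-1}). \tag{2.3}$$

We compare it with arbitrary methods. A *$p$-call method* evaluates $\xi_t$ at $p$ adaptively chosen points in round $t$. It knows $d,\mu,L,\nu$, and it may use randomness, unlimited memory and any measurable computation. Grad-SCA and OMD are one-call methods. Grad-ACA and extragradient are two-call methods. So are consensus optimization and SGA, because
$$J_t^T\xi_t(w)=\xi_t(w)-\xi_t\big(w+\xi_t(w)\big). \tag{2.4}$$
The RMSProp and Adam versions of these methods are covered as well.

Take the origin as the starting point. Let $N_p(\kappa,\nu,\varepsilon)$ be the least $T$ for which some $p$-call method has the following property: on every $(\kappa,\nu)$-game of every dimension, after $T$ rounds it returns $\hat w$ with
$$\|\hat w-w^*\|\le\varepsilon\|w^*\|$$
with probability at least $1/2$. If there is no such $T$, put $N_p=\infty$. By scaling, $N_p$ does not depend on $\mu$. It is nondecreasing in $\kappa$ and $\nu$, and $N_2\le N_1$.

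**Related works.** For fixed games, scheme (2.3) was also studied in [14], and Zhang and Yu [19] found its exact stability region. Momentum attains the order $\kappa\log(1/\varepsilon)$ [2], which is optimal for span methods [10]. Dereziński, Epperly and Meyer [6] proved the corresponding lower bound for randomized linear system solvers. These results describe the endpoint $\nu=0$.

Time-varying zero-sum games with a common equilibrium were considered by Fiez et al. [8]. The closest work to ours is by Feng et al. [7]. They show that extragradient converges in periodic bilinear games, while OMD and negative momentum diverge on a game whose matrix changes sign in every round. They also prove that all three converge under summable perturbations of a fixed matrix. Anagnostides et al. [1] bound the performance of optimistic gradient descent by cumulative variation measures. These works analyze particular algorithms. We allow the drift to continue forever and determine what the best algorithm can do.

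A related loss of acceleration occurs in decentralized optimization over time-varying networks [11]. Metelev et al. [13] prove lower bounds there when few edges change per round.

We borrow several tools. Our hard games extend Nesterov's bidiagonal chain with a geometric solution [15]. The passage from span methods to randomized methods follows the idea of the block Krylov reduction in [4, 6]. Our upper bounds use projections onto hyperplanes that contain the solution, in the spirit of [18]. All the statements we need are proved below.

## 3 Linear Convergence and Lower Bounds for Drifting Games

### 3.1 Linear Convergence of Grad-SCA

**Proposition 3.1.** *Suppose that $0<\alpha\le\beta$ and*
$$\eta:=1-\frac{\nu}{\sqrt{2-\alpha/\beta}}-(\alpha+\beta)L>0.$$
*Then on every $(\kappa,\nu)$-game, Grad-SCA satisfies*
$$\|w_t-w^*\|^2\le\frac6{\alpha L}\Big(1-\frac{\eta\alpha\beta\mu^2}4\Big)^t\|w_0-w^*\|^2 .$$

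The restriction on $\nu$ cannot be relaxed by any choice of step size.

**Proposition 3.2.** *Suppose that $0\le\nu\le\sqrt2$, $\alpha>0$, $\beta\ge0$ and $\alpha\ge(2-\nu^2)\beta$. For $d=2$ and any $w_0\ne w^*$, there is a $(1,\nu)$-game on which Grad-SCA does not converge to $w^*$.*

Now let $\nu<\sqrt2$. Choosing
$$\frac\alpha\beta=1-\frac{\nu^2}2,\qquad(\alpha+\beta)L=\frac12\Big(1-\frac{\nu}{\sqrt{1+\nu^2/2}}\Big) \tag{3.1}$$
in Proposition 3.1 gives the following.

**Corollary 3.3.** *For $\nu<\sqrt2$ and $\varepsilon\le1/2$, Grad-SCA with (3.1) reaches accuracy $\varepsilon$ within $C_\nu\kappa^2\log(1/\varepsilon)$ rounds, where $C_\nu$ depends only on $\nu$.*

### 3.2 Lower Bounds for All Methods

The first lemma reduces a lower bound to the construction of nested subspaces.

**Lemma 3.4.** *Let $M_0,\dots,M_{K-1}$ be square matrices and $x^*$ a unit vector. Suppose that subspaces $P_0\subseteq\dots\subseteq P_K$ and $Q_0\subseteq\dots\subseteq Q_K$ satisfy*
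$$M_jQ_j\subseteq P_{j+1},\qquad M_j^T(P_j+\mathbb Rx^*)\subseteq Q_{j+1}\qquad(0\le j<K). \tag{3.2}$$
*Let $\varepsilon<\operatorname{dist}(x^*,P_K)$. For every method that makes $K$ calls, there are an integer $\ell$, orthogonal matrices $U_1,U_2$ and a unit vector $\theta^*$ with the following property. If call $j$ is answered with payoff matrix $U_1(M_j\otimes I_\ell)U_2^T$ and equilibrium $(\theta^*,0)$, then the method reaches accuracy $\varepsilon$ with probability less than $1/2$.*

This transformation preserves the bounds on the singular values and on the drift.

All our hard games use the same vectors. Fix a horizon $T$ and a number $\psi\in[0,1)$, and put $n=T+1$ and $q=\sqrt{1-\psi^2}$. Let $e_1,\dots,e_n,r_n$ be an orthonormal basis of $X=\mathbb R^{n+1}$. For $i=n,\dots,1$, define
$$r_{i-1}=\psi e_i+qr_i,\qquad v_i=qe_i-\psi r_i .$$
This is an orthogonal change of two basis vectors, with inverse
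$$e_i=\psi r_{i-1}+qv_i,\qquad r_i=qr_{i-1}-\psi v_i. \tag{3.3}$$
Hence $e_1,\dots,e_t,r_t,v_{t+1},\dots,v_n$ is an orthonormal basis for each $t$. Put $x^*=r_0$ and $X_t=\operatorname{span}\{e_1,\dots,e_t\}$. Then $x^*\in X_t+q^tr_t$, so
$$\operatorname{dist}(x^*,X_t)=q^t,\qquad v_i\perp X_t+\mathbb Rx^*\quad(i>t). \tag{3.4}$$

With the conventions $e_0=0$ and $e_{n+1}=\psi r_n$, define $B_tx=(Dx,C_tx)\in\mathbb R^{n+1}\times\mathbb R^n$ for $0\le t\le T$ by
$$(Dx)_i=\langle x,e_i-qe_{i-1}\rangle,\qquad
(C_tx)_i=\begin{cases}c_{i-t}\langle x,e_i\rangle,&i\le t,\\ c_{i-t}\langle x,v_i\rangle,&i>t,\end{cases} \tag{3.5}$$
where the weights $c_j$ lie in $[0,1]$.

The block $D$ is the usual chain, which reveals the vectors $e_i$ one at a time. The block $C_t$ improves the conditioning without revealing anything. Its first $t$ rows are already known to the method, and by (3.4) the others are invisible to it. The boundary between the two kinds of rows has to advance with the method, and this is where the drift is spent.

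**Lemma 3.5.** *Let $\psi>0$, and let $k\ge1$ be an integer with $k\psi^2\le1$. Then $\|B_t\|\le\sqrt5$, and the following bounds hold.*

| Weights | Lower bound on $\sigma_{\min}(B_t)$ | Upper bound on $\lVert B_{t+1}-B_t\rVert$ |
|---|---|---|
| (a) $c_j=0$ | $\psi^2/2$ | $0$ |
| (b) $c_j=\min\{\lvert j\rvert,k\}/k^2$ | $\psi/(9\sqrt k)$ | $1/k^2$ |
| (c) $c_j=1/k$ | $\psi/(9\sqrt k)$ | $\sqrt2\,\psi/k$ |

The three choices of weights produce the three terms of
$$\Phi(\kappa,\nu):=\kappa+\kappa^{3/2}\bar\nu^{1/2}+\kappa^2\bar\nu^2,\qquad\bar\nu:=\min\{\nu,1\}.$$

**Proposition 3.6.** *There is an absolute constant $c>0$ such that, for $\kappa\ge24$, $\nu\ge0$ and $0<\varepsilon<1$,*
$$N_2(\kappa,\nu,\varepsilon)\ge c\,\Phi(\kappa,\nu)\log(1/\varepsilon).$$

One-call methods face a further obstacle, even when the game is perfectly conditioned.

**Proposition 3.7.** *Let $\kappa\ge1$ and $0<\varepsilon<1$. If $1\le\nu<\sqrt2$, then $N_1\ge4(2-\nu^2)^{-2}\log(1/\varepsilon)$. If $\nu\ge\sqrt2$, then $N_1=\infty$.*

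### 3.3 Matching Upper Bounds

By (2.2), a call at $z$ with answer $g$ shows that $w^*$ lies in the set $\{v:\langle g,v-z\rangle=0\}$. After several calls, the intersection of these sets is $w^*+G^\perp$, where $G$ is the span of the answers. *Projecting* a point $w$ means replacing it by the nearest point $w^+$ of this intersection. This needs no further calls, and
$$\|w^+-w^*\|^2=\|w-w^*\|^2-\|\Pi_G(w-w^*)\|^2, \tag{3.6}$$
where $\Pi_G$ is the orthogonal projector onto $G$.

**Proposition 3.8.** *Let $\nu<\sqrt2$. Evaluate $g=\xi_t(w)$, then evaluate $\xi_{t+1}(w-g/L)$, and project $w$. The squared error is multiplied by at most $1-(2-\nu^2)^2/(16\kappa^2)$.*

For small drift we use longer epochs. Scale so that $L=1$, suppose $0<\nu\le1/30$, and put
$$\delta=\frac\nu\kappa,\qquad m=\Big\lfloor\min\big\{\kappa,\ (\kappa/\nu)^{1/2},\ (30\nu)^{-2}\big\}\Big\rfloor\ge1. \tag{3.7}$$
An *epoch* starts at a point $w$, sets $x_0=w$, and lasts $5m$ rounds, which we number from $0$. For $i=0,\dots,m-1$ it makes the following five calls, one per round.

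1. Evaluate $\gamma_i=\xi_{5i}(w)$.
2. Evaluate $\xi_{5i+1}\big(w+(\gamma_i-\gamma_{i-1})/\delta\big)$, where $\gamma_{-1}:=\gamma_0$.
3. Evaluate $\xi_{5i+2}\big(w+(\gamma_i-\gamma_0)/\delta\big)$.
4. Set $y_i=x_i-\frac14\xi_{5i+3}(x_i)$.
5. Set $x_{i+1}=x_i-\frac14\xi_{5i+4}(y_i)$.

The epoch ends by projecting $w$, using all $5m$ answers. Steps 4 and 5 are extragradient steps, which give an accelerated gain if $\xi_t(w)$ changes little during the epoch. If it changes a lot, steps 1–3 extract the same gain from the change itself.

**Proposition 3.9.** *An epoch multiplies the squared error by at most $1-(m/(100\kappa))^2$.*

### 3.4 The Optimal Complexity

**Theorem 3.10.** *There are absolute constants $c,C>0$ such that the following hold for $\kappa\ge24$ and $0<\varepsilon\le1/2$.*

*(i) For every $\nu\ge0$,*
$$c\,\Phi(\kappa,\nu)\le\frac{N_2(\kappa,\nu,\varepsilon)}{\log(1/\varepsilon)}\le C\,\Phi(\kappa,\nu).$$

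*(ii) For $0\le\nu<\sqrt2$,*
$$c\Big(\Phi(\kappa,\nu)+\frac1{(2-\nu^2)^2}\Big)\le\frac{N_1(\kappa,\nu,\varepsilon)}{\log(1/\varepsilon)}\le\frac{C\,\Phi(\kappa,\nu)}{(2-\nu^2)^2}.$$

*(iii) For $\nu\ge\sqrt2$, $N_1(\kappa,\nu,\varepsilon)=\infty$.*

*The upper bounds are attained by deterministic methods.*

In particular, the order $\kappa\log(1/\varepsilon)$ survives exactly when $\nu=O(1/\kappa)$. Combining the theorem with Corollary 3.3 gives the claim in the title.

**Corollary 3.11.** *Fix $\nu\in(0,\sqrt2)$. For $\kappa\ge24$ and $\varepsilon\le1/2$, the number of rounds used by Grad-SCA with (3.1) is optimal among all one-call and two-call methods, up to a factor depending only on $\nu$.*

## 4 Examples

### 4.1 A Simple Bilinear Game

The game behind the threshold $\sqrt2$ is easy to describe. Each $A_t$ is a signed permutation matrix. In round $t$ it couples the direction $\theta^*$ to coordinate $t+1$ of $\phi$. Between rounds, a quarter turn in one coordinate plane moves this coupling to coordinate $t+2$, which is a drift of $\sqrt2$.

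A call at the origin returns $(0,A_t^T\theta^*)$ and so exposes the coupled coordinate. A second call at that point, in the same round, returns $A_tA_t^T\theta^*=\theta^*$ as its first block. A one-call method has to wait a round, and by then the coupling has moved on. Lemma 3.4 hides the coordinates, so the method cannot anticipate the move.

### 4.2 Parameter Selection

By Propositions 3.1 and 3.2, a ratio $\beta/\alpha\ge1$ admits step sizes that work on all $(\kappa,\nu)$-games exactly when $\nu<\sqrt{2-\alpha/\beta}$.

| $\beta/\alpha$ | Source of the ratio | Drift threshold of Grad-SCA |
|---|---|---|
| $1$ | OMD | $1$ |
| $3$ | bilinear experiment in [16] | $1.2910$ |
| $1000$ | GAN experiment in [16], with RMSProp-ACA | $1.4139$ |

The threshold for all one-call methods is $\sqrt2\approx1.4142$.

## 5 Conclusion

We determined the complexity of drifting bilinear games with a common equilibrium. A change of $\nu L/\kappa$ per round, for any fixed $\nu>0$, already rules out any improvement on the order $\kappa^2$ of centripetal acceleration. Below the threshold $\nu=\sqrt2$, access to the Jacobian saves at most a factor depending on $\nu$. From the threshold on, one gradient per round is not enough.

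Some limitations remain. The lower bounds use high dimension, the upper bounds use exact gradients, and we have not optimized constants. The bounds in Theorem 3.10(ii) match when $\nu$ stays away from $\sqrt2$ or when $\kappa$ is bounded. They leave a gap when $\kappa\to\infty$ and $\nu\to\sqrt2$ together.

## A Proofs in Section 3

### A.1 Proof of Proposition 3.1

Translate so that $w^*=0$. Put $h_t=g_t-g_{t-1}$ and $u_t=w_t+\beta g_{t-1}$. Then (2.3) reads $u_{t+1}=u_t-\alpha g_t$. Since $g_t\perp w_t$,
$$\|u_{t+1}\|^2=\|u_t\|^2-2\alpha\beta\langle g_t,g_{t-1}\rangle+\alpha^2\|g_t\|^2. \tag{A.1}$$
With $S_t:=(1-\alpha/\beta)\|g_t\|^2+\|g_{t-1}\|^2$, this becomes
$$\|u_{t+1}\|^2=\|u_t\|^2-\alpha\beta\big(S_t-\|h_t\|^2\big).$$

Let $t\ge1$. We have both
$$h_t=(J_t-J_{t-1})w_t+J_{t-1}(w_t-w_{t-1})\quad\text{and}\quad h_t=(J_t-J_{t-1})w_{t-1}+J_t(w_t-w_{t-1}).$$
Thus (2.2) and (2.3) give
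$$\|h_t\|\le\nu\min\{\|g_t\|,\|g_{t-1}\|\}+\alpha L\|g_{t-1}\|+\beta L\|h_{t-1}\|\le a\sqrt{S_t}+b\|h_{t-1}\|,$$
where $a=\nu/\sqrt{2-\alpha/\beta}+\alpha L$ and $b=\beta L$. Put $c=b/(1-b)$. Since $a+b=1-\eta$ and $a\le1-b$, the Cauchy–Schwarz inequality yields
$$\frac{\|h_t\|^2}{1-b}\le(1-\eta)\big(S_t+c\|h_{t-1}\|^2\big).$$
Therefore $E_t:=\|u_t\|^2+\alpha\beta c\|h_{t-1}\|^2$ satisfies
$$E_{t+1}=\|u_t\|^2-\alpha\beta S_t+\frac{\alpha\beta\|h_t\|^2}{1-b}\le E_t-\eta\alpha\beta\big(S_t+c\|h_{t-1}\|^2\big). \tag{A.2}$$

Next, observe that
$$u_t+\beta h_{t-1}=w_{t-1}+(\beta-\alpha)g_{t-1}, \tag{A.3}$$
and that the two terms on the right are orthogonal. As $\beta\mu\le1$, the squared norm of (A.3) is at most $2S_t/\mu^2$. Hence $\|u_t\|^2\le4S_t/\mu^2+2\beta^2\|h_{t-1}\|^2$. Also $\mu^2(2\beta^2+\alpha\beta c)\le2b^2+c\le3c$. It follows that
$$E_t\le\frac4{\mu^2}\big(S_t+c\|h_{t-1}\|^2\big),$$
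and (A.2) gives $E_{t+1}\le(1-\eta\alpha\beta\mu^2/4)E_t$.

Finally, (A.3) implies $\|w_t\|\le\|u_{t+1}\|+\beta\|h_t\|$ for $t\ge0$, so
$$\|w_t\|^2\le\Big(1+\frac\beta{\alpha c}\Big)E_{t+1}\le\frac{2E_{t+1}}{\alpha L}.$$
Since $\alpha L\le1-b$, we have $E_1=\|w_0\|^2+(\alpha^2+\alpha\beta c)\|g_0\|^2\le3\|w_0\|^2$. The claim follows. ∎

### A.2 Proof of Proposition 3.2

Take $w^*=0$ and $\psi=1-\nu^2/2\ge0$. Let $R_\pm$ be the plane rotations by $\pm\arccos\psi$. Then $\|R_\pm-I\|=\nu$ and $(R_++R_-)/2=\psi I$. Set $A_0=\mu I$ and $A_t=A_{t-1}R_\pm$. Any choice of signs gives a $(1,\nu)$-game.

The point $w_t$ depends only on $A_0,\dots,A_{t-1}$. The two candidates for $g_t$ have average $\psi J_{t-1}w_t$, and both have norm $\|J_{t-1}w_t\|$. We can therefore choose the signs recursively so that
$$\langle g_t,g_{t-1}\rangle\le\psi\|g_t\|\|g_{t-1}\|\le\frac\psi2\big(\|g_t\|^2+\|g_{t-1}\|^2\big).$$
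By (A.1), the quantity $F_t=\|u_t\|^2-\alpha\beta\psi\|g_{t-1}\|^2$ satisfies
$$F_{t+1}-F_t\ge\alpha(\alpha-2\psi\beta)\|g_t\|^2\ge0.$$
Since $F_0=\|w_0\|^2$, we obtain $\|w_t\|+\beta\mu\|w_{t-1}\|\ge\|u_t\|\ge\|w_0\|$ for all $t\ge1$. ∎

### A.3 Proof of Lemma 3.4

Let the $M_j$ have size $n\times n$. We work in $\mathbb R^{n\times\ell}$ with the Frobenius norm, where $M_j\otimes I_\ell$ is left multiplication by $M_j$. Fix a unit vector $f\in\mathbb R^\ell$. Let $U_1,U_2$ be independent Haar orthogonal maps of this space, and put $\theta^*=U_1(x^*f^T)$. The answer to call $j$ at $(\theta,\phi)$ is
$$\big(U_1M_jU_2^T\phi,\ \ -U_2M_j^T(U_1^T\theta-x^*f^T)\big). \tag{A.4}$$

Fix the random seed of the method, and sample each $U_i$ only as its values are needed. At any moment, $U_i$ has been specified on a subspace $S_i$. Conditionally on the past, the two restrictions $U_i:S_i^\perp\to(U_iS_i)^\perp$ are independent uniform isometries. This follows by induction from the invariance of Haar measure. There are two kinds of evaluation.

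- To evaluate $U_iz$, enlarge $S_i$ to $S_i+\mathbb Rz$ and sample the new image uniformly.
- To evaluate $U_i^Tz$ for $z\notin U_iS_i$, we need a uniform unit vector of $S_i^\perp$. Take the normalized projection of a fresh standard Gaussian matrix $Z$. Then $S_i$ grows to $S_i+\mathbb RZ$, which contains $U_i^Tz$.

The $K$ calls and the final evaluation of $U_1^T\hat\theta$ use at most $2K+1$ Gaussian matrices, which we draw in advance. Let $W\subseteq\mathbb R^\ell$ be the span of all their rows. Let $\mathcal Z$ be the space of matrices whose rows lie in $W$. It is invariant under left multiplication.

We claim that before call $j$,
$$S_1\subseteq P_jf^T+\mathcal Z,\qquad S_2\subseteq Q_jf^T+\mathcal Z.$$
This holds for $j=0$. Evaluating $U_1^T\theta$ and $U_2^T\phi$ preserves both inclusions. By (3.2), the vectors to which $U_1$ and $U_2$ are then applied in (A.4) lie in $P_{j+1}f^T+\mathcal Z$ and $Q_{j+1}f^T+\mathcal Z$, respectively. This proves the claim, including for $j=K$.

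Consequently $U_1^T\hat\theta\in xf^T+\mathcal Z$ for some $x\in P_K$. Multiplying on the right by $\Pi_{W^\perp}$ gives
$$\|\hat\theta-\theta^*\|\ge\|x-x^*\|\,\|\Pi_{W^\perp}f\|\ge\operatorname{dist}(x^*,P_K)\,\|\Pi_{W^\perp}f\|.$$
The law of $W$ is rotation invariant, so $\mathbb E\|\Pi_Wf\|^2\le n(2K+1)/\ell$. By Markov's inequality, the probability of success tends to $0$ as $\ell\to\infty$, uniformly over methods and seeds. For large $\ell$, averaging over the seed and applying Fubini's theorem gives fixed $U_1,U_2$ with success probability below $1/2$. ∎

### A.4 Proof of Lemma 3.5

We have $\|D\|\le2$ and $\|C_t\|\le1$, so $\|B_t\|\le\sqrt5$.

*Drift.* Row $i$ of $C_{t+1}-C_t$ is $(c_{i-t-1}-c_{i-t})e_i$ for $i\le t$, and $(c_{i-t-1}-c_{i-t})v_i$ for $i\ge t+2$. Row $t+1$ is $c_0e_{t+1}-c_1v_{t+1}$, which lies in $\operatorname{span}\{e_{t+1},r_{t+1}\}$. The rows are mutually orthogonal, so the spectral norm is the largest row norm. In case (b) this is at most $1/k^2$. In case (c) it equals $\sqrt{2-2q}/k\le\sqrt2\psi/k$.

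*Smallest singular value.* Fix $x$ and put $f=Dx$, with $f_i=0$ outside $1\le i\le n+1$.

In case (a), define $x_0=0$ and $x_i=qx_{i-1}+f_i$ for all $i\ge1$. Then $x_i=\langle x,e_i\rangle$ for $i\le n+1$, and $\sum_{i>n}x_i^2=\langle x,r_n\rangle^2$. So the sequence $(x_i)$ has norm $\|x\|$. The recursion gives
$$\|f\|\ge(1-q)\|x\|\ge\psi^2\|x\|/2.$$

In cases (b) and (c), put $R=\|B_tx\|$ and $\rho=\langle x,r_t\rangle$. Let $z_i=\langle x,e_i\rangle$ for $1\le i\le t$, let $z_i=\langle x,v_i\rangle$ for $t<i\le n$, and let $z_i=0$ for all other integers $i$. Then $\|x\|^2=\rho^2+\|z\|^2$. By (3.3), with $v_{n+1}=0$,
$$e_i-qe_{i-1}=qv_i-v_{i-1}\qquad(2\le i\le n+1). \tag{A.5}$$
Hence
$$z_i=qz_{i-1}+f_i\quad(i\le t),\qquad z_{i-1}=qz_i-f_i\quad(i\ge t+2), \tag{A.6}$$
$$\psi\rho=f_{t+1}+qz_t-qz_{t+1}. \tag{A.7}$$

In both cases $c_j=1/k$ for $|j|\ge k$, so $\sum_{|i-t|\ge k}z_i^2\le k^2R^2$. Each of the ranges $t-2k<j\le t-k$ and $t+k\le j<t+2k$ therefore contains an index with $|z_j|\le\sqrt kR$. Run the recursions (A.6) inward from these two indices. Each takes fewer than $2k$ steps, and $\|f\|\le R$. Thus
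$$|z_i|\le\sqrt kR+\sqrt{2k}R\le3\sqrt kR\qquad(|i-t|\le k).$$
It follows that $\|z\|^2\le k^2R^2+2k\cdot9kR^2=19k^2R^2$, and (A.7) gives $\psi|\rho|\le7\sqrt kR$. Using $k\psi^2\le1$, we conclude that $\|x\|^2\le68kR^2/\psi^2$. ∎

### A.5 Proof of Proposition 3.6

Put $s=6/\kappa\le1/4$. We first show that
$$N_2\ge\psi^{-2}\log(1/\varepsilon) \tag{A.8}$$
whenever $\psi^2\le1/2$ and the weights guarantee, for every horizon $T$,
$$\sigma_{\min}(B_t)\ge s,\qquad\|B_{t+1}-B_t\|\le\nu s/2. \tag{A.9}$$

*Square matrices.* Let $Y=\mathbb R^{n+1}\times\mathbb R^n$. Take $\theta\in X\times Y$ and $\phi\in Y\times X$, and define
$$A_t^T(x,y)=(B_tx+sy,\ B_t^Ty),\qquad A_t(y,x)=(B_t^Ty,\ sy+B_tx).$$
Keep $A_t=A_T$ for $t>T$. A singular value decomposition of $B_t$ splits $A_t^T$ into scalar blocks $s$ and blocks $\left[\begin{smallmatrix}\sigma&s\\0&\sigma\end{smallmatrix}\right]$ with $s\le\sigma\le\sqrt5$. Such a block has determinant $\sigma^2$ and norm at most $\sigma+s\le2\sigma$. So all singular values of $A_t$ lie in $[s/2,3]=[3/\kappa,3]$. Moreover $\|A_{t+1}-A_t\|=\|B_{t+1}-B_t\|$. Hence these matrices define a $(\kappa,\nu)$-game.

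*Subspaces.* Let $Y_t$ consist of the pairs $(y,y')\in Y$ with $y_i=0$ for $i>t$ and $y'_i=0$ for $i\ge t$. By (A.5), only the first entry of $Dx^*$ is nonzero. Together with (3.4) and (3.5), this gives
$$B_t(X_t+\mathbb Rx^*)\subseteq Y_{t+1},\qquad B_t^TY_t\subseteq X_t,\qquad B_t^TY_{t+1}\subseteq X_{t+1}.$$
Therefore (3.2) holds for the unit vector $(x^*,0)$, the matrices $M_{2t}=M_{2t+1}=A_t$, and
$$P_{2t}=X_t\times Y_t,\quad P_{2t+1}=X_t\times Y_{t+1},\quad Q_{2t}=Y_t\times X_t,\quad Q_{2t+1}=Y_{t+1}\times X_t.$$
The distance from $(x^*,0)$ to $P_{2T}$ is $q^T$, which is at least $e^{-\psi^2T}$ because $\psi^2\le1/2$. By Lemma 3.4, no two-call method succeeds on all $(\kappa,\nu)$-games when $T<\psi^{-2}\log(1/\varepsilon)$. This proves (A.8).

*Parameters.* Weights (a) with $\psi^2=12/\kappa$ satisfy (A.9). Hence
$$N_2\ge\frac\kappa{12}\log(1/\varepsilon). \tag{A.10}$$
By monotonicity it remains to treat $0<\nu\le1$. Put
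$$k=\Big\lceil\min\big\{\sqrt{\kappa/(3\nu)},\ 648/\nu^2\big\}\Big\rceil.$$
Suppose first that $k\le\kappa/80$, and take $\psi=9s\sqrt k$. Then $k\psi^2=2916k^2/\kappa^2<1/2$, and both (b) and (c) give $\sigma_{\min}(B_t)\ge s$.

If $k\ge\sqrt{\kappa/(3\nu)}$, weights (b) have drift at most $3\nu/\kappa=\nu s/2$. Otherwise $k\ge648/\nu^2$, and weights (c) have drift at most $9\sqrt2s/\sqrt k\le\nu s/2$. In either case (A.8) gives
$$N_2\ge\frac{\kappa^2}{2916\,k}\log(1/\varepsilon).$$
If $k>\kappa/80$, the same inequality follows from (A.10).

The minimum defining $k$ is at least $1$, so
$$\frac{\kappa^2}k\ge\frac12\max\Big\{\sqrt3\,\kappa^{3/2}\nu^{1/2},\ \frac{\kappa^2\nu^2}{648}\Big\}.$$
Together with (A.10), this proves the proposition. ∎

### A.6 Proof of Proposition 3.7

By monotonicity we may assume $\kappa=1$ and $1\le\nu\le\sqrt2$. Take $\psi=1-\nu^2/2\in[0,1/2]$. For $t\le T$, let $A_t^T$ be the orthogonal matrix in which

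- row $i$ is $(-1)^ie_i$ for $i\le t$;
- row $t+1$ is $(-1)^{t+1}r_t$;
- row $i+1$ is $(-1)^iv_i$ for $t<i\le n$.

Keep $A_t=A_T$ afterwards. From round $t$ to round $t+1$, only rows $t+1$ and $t+2$ change. Up to a common sign, they pass from $(r_t,v_{t+1})$ to
$$(e_{t+1},-r_{t+1})=(\psi r_t+qv_{t+1},\ -qr_t+\psi v_{t+1}).$$
This is a plane rotation, so $\|A_{t+1}-A_t\|=\sqrt{2-2\psi}=\nu$.

Let $M_t=A_t$ and $P_t=X_t$, and let $Q_t$ be spanned by the first $t$ coordinate vectors. Then (3.2) follows from (3.4). By Lemma 3.4, $T$ rounds do not suffice if $q^T>\varepsilon$. For $\nu<\sqrt2$ this gives $N_1\ge\psi^{-2}\log(1/\varepsilon)$. For $\nu=\sqrt2$ we have $q=1$, so no $T$ suffices. ∎

### A.7 Proof of Proposition 3.8

Let $e=w-w^*\ne0$ and $h=J_{t+1}e$. The second answer is $g'=h-J_{t+1}g/L$. Thus $\|g'\|\le\|g\|+\|h\|$, and skew-symmetry gives $\langle g',e\rangle=\langle g,h\rangle/L$.

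By (2.2), $\|g-h\|^2\le\nu^2\|g\|\|h\|$, so $2\langle g,h\rangle\ge(2-\nu^2)\|g\|\|h\|$. Both $\|g\|$ and $\|h\|$ are at least $\mu\|e\|$. Therefore
$$\|\Pi_Ge\|\ge\frac{\langle g',e\rangle}{\|g'\|}\ge\frac{2-\nu^2}{2L}\cdot\frac{\|g\|\|h\|}{\|g\|+\|h\|}\ge\frac{2-\nu^2}{4\kappa}\|e\|.$$
Now apply (3.6). ∎

### A.8 Proof of Proposition 3.9

By translation and homogeneity, take $w^*=0$ and $\|w\|=1$. Let $G$ be the span of the answers in the epoch, and put $\lambda=\|\Pi_Gw\|$. Recall that $\mu=1/\kappa$ and $\|J_{t+1}-J_t\|\le\delta$. By (3.6), it suffices to prove $\lambda\ge\mu m/100$. For every vector $h$,
$$|\langle h,w\rangle|\le\lambda\|h\|+\operatorname{dist}(h,G). \tag{A.11}$$

*Step 1: the motion of the gradient at $w$.* Put $\Gamma_t=(J_t-J_0)w$ and $\Delta=\max_{0\le t<5m}\|\Gamma_t\|$. We show that
$$\Delta\le20m\delta\lambda+12\delta\sqrt m. \tag{A.12}$$

Let $b_i=\gamma_i-\gamma_0=\Gamma_{5i}$, with $b_{-1}=b_0=0$. Subtract $\gamma_i$ from the answers to calls 2 and 3 of block $i$, and multiply by $\delta$. This shows that
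$$\operatorname{dist}\big(J_{5i+1}(b_i-b_{i-1}),G\big)\le\delta^2,\qquad\operatorname{dist}(J_{5i+2}b_i,G)\le2\delta^2.$$
Write $i(t)=\lfloor(t-1)/5\rfloor$. For $0\le k<m$, summation by parts gives
$$h_k:=\sum_{t=0}^{5k+1}(J_{t+1}-J_t)b_{i(t)}=J_{5k+2}b_k-\sum_{i=1}^kJ_{5i+1}(b_i-b_{i-1}).$$
The first expression gives $\|h_k\|\le5m\delta\Delta$. The second gives $\operatorname{dist}(h_k,G)\le(k+2)\delta^2\le2m\delta^2$. By skew-symmetry and (A.11),
$$\sum_{t=0}^{5k+1}\langle\Gamma_{t+1}-\Gamma_t,b_{i(t)}\rangle=-\langle h_k,w\rangle\le5m\delta\lambda\Delta+2m\delta^2.$$
Since $\|\Gamma_{t+1}-\Gamma_t\|\le\delta$ and $\|\Gamma_t-b_{i(t)}\|\le5\delta$,
$$\|\Gamma_{t+1}\|^2-\|\Gamma_t\|^2\le2\langle\Gamma_{t+1}-\Gamma_t,b_{i(t)}\rangle+11\delta^2.$$
Summing yields $\|\Gamma_{5k+2}\|^2\le10m\delta\lambda\Delta+59m\delta^2$. Every $t<5m$ is within $2$ of some $5k+2$. Therefore
$$\Delta^2\le2\big(10m\delta\lambda\Delta+59m\delta^2\big)+8\delta^2\le20m\delta\lambda\Delta+126m\delta^2,$$
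which implies (A.12).

*Step 2: the extragradient points stay near $w$.* Let $g=J_{5i+3}x_i$ and $g'=J_{5i+4}y_i$. By (2.2), $\|g'-g\|\le(\nu+\frac14)\|g\|\le\frac12\|g\|$. Since $g'\perp y_i$,
$$\|x_{i+1}\|^2=\|x_i\|^2+\frac{\|g'-g\|^2-\|g\|^2}{16}\le\|x_i\|^2-\frac34\|x_i-y_i\|^2.$$
In particular $\|x_i\|\le1$. Every $x_i$ lies in $w+G$, so $\|x_i\|^2=1-\lambda^2+\|\Pi_Gx_i\|^2$. It follows that $\|\Pi_Gx_i\|\le\lambda$ and $\frac34\|x_i-y_i\|^2\le\lambda^2$. Hence
$$\|x_i-w\|\le2\lambda,\qquad\|y_i-w\|\le4\lambda. \tag{A.13}$$

*Step 3: conclusion.* Adding the extragradient updates gives
$$4(w-x_m)=J_0\sum_{i<m}y_i+\sum_{i<m}\Gamma_{5i+4}+\sum_{i<m}(J_{5i+4}-J_0)(y_i-w).$$
By (A.13), the first term on the right has norm at least $\mu m(1-4\lambda)$. Using (A.12) and (A.13) for the other terms,
$$\mu m(1-4\lambda)\le8\lambda+m\Delta+20m^2\delta\lambda\le8\lambda+40m^2\delta\lambda+12\delta m^{3/2}.$$
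By (3.7), $\mu m\le1$, $m^2\delta\le1$ and $\delta\sqrt m\le\mu/30$. Therefore $\frac35\mu m\le52\lambda$, and $\lambda\ge\mu m/100$. ∎

### A.9 Proof of Theorem 3.10

The lower bounds and part (iii) follow from Propositions 3.6 and 3.7 and from $N_1\ge N_2$. For $\nu<1$, the term $(2-\nu^2)^{-2}\le1$ is absorbed by $\Phi$.

For $0<\nu\le1/30$, Proposition 3.9 shows that $\lceil2\cdot10^4(\kappa/m)^2\log(1/\varepsilon)\rceil$ epochs of $5m$ rounds suffice. By (3.7),
$$\frac{\kappa^2}m\le2\max\{\kappa,\ \kappa^{3/2}\nu^{1/2},\ 900\kappa^2\nu^2\}.$$
Thus $N_2\le N_1=O(\Phi\log(1/\varepsilon))$. For $\nu=0$, use the method for $\nu=1/(30\kappa)$.

For $\nu>1/30$ we have $\Phi\ge\kappa^2/900$. Proposition 3.8 then gives the upper bound in (ii). For (i), use the consensus step $w^+=w-L^{-2}J_t^T\xi_t(w)$. It takes two calls by (2.4), and it multiplies the error by at most $1-\kappa^{-2}$, whatever the drift. ∎
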